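# The Number of Age Cohorts Needed in a Longitudinal Study

Claude

*Autonomous unpublished manuscript*

## Summary

When age is the time scale of a longitudinal study and the growth curve has random coefficients, precision is not determined by the mean and variance of age at entry. This paper asks how many distinct entry ages are needed to match every distribution of entry ages. For a polynomial of degree $p$ and one measurement per participant, the classical answer is $p+1$. With $r$ repeated measures and all coefficients random, we show that the worst-case answer is exactly $k(p+1-k)+1$, where $k=\min\{r+1,\lfloor (p+1)/2\rfloor\}$. This holds for every visit schedule and every error covariance. With enough visits the number is $\lfloor (p+1)^2/4\rfloor+1$, and a D-optimal design can need all of these cohorts. If only the intercept and slope are random, $p+1$ cohorts suffice. For linear growth we also give sharp sample size bounds that use only the variance of age at entry.

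## 1 Introduction

The design of longitudinal studies whose participants enter at different ages has been studied since Bell (1953). Moerbeek (2011) and Galbraith, Bowden and Mander (2017) examined how the number of age cohorts affects power and cost. Ouwens, Tan and Berger (2002) and Tekle, Tan and Berger (2008) computed D-optimal cohort designs numerically for polynomials of low degree. Basagaña and Spiegelman (2022) treated age at entry as a random covariate. Under compound symmetry and damped exponential covariances, their variance formulas use only its first two moments. Under random intercepts and slopes they needed its full distribution, which they took to be normal. This raises the question of how much of that distribution matters, and of how few entry ages can replace it.

For independent observations on a polynomial of degree $p$, de la Garza (1954) proved that $p+1$ design points reproduce any information matrix. Yang (2010), Dette and Melas (2011) and Dette and Schorning (2013) extended this phenomenon to many nonlinear models through Chebyshev systems. For participants who contribute correlated blocks of observations, the general bound that we know of comes from Carathéodory's theorem. It gives $(p+1)(p+2)/2$ points for an optimal design (see Pukelsheim, 2006), and leaves open whether the true number is linear or quadratic in $p$.

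We determine this number. The upper bound combines a degree count with the classical moment argument. Most of the work is in the lower bound, which uses spaces of polynomials whose Wronskian has only real zeros. We build these spaces by placing zeros at widely separated scales, an idea due to Sottile (1999) and Eremenko and Gabrielov (2002).

Section 2 gives the model. Section 3 treats the reproduction of a given information matrix, and Section 4 treats optimal designs. Section 5 contains two examples and Section 6 the conclusions. The proofs are in the Appendix.

## 2 Notation and Preliminary Results

Let $p\ge1$ and $n=p+1$. Write $\mathcal P_n$ for the real polynomials of degree less than $n$, identified with their coefficient vectors. A participant who enters at age $t$ is measured at ages $t+s_j$, where $0=s_0<\dots<s_r$ is a fixed schedule. Define the matrix $Z_t$ by $Z_tf=(f(t+s_0),\dots,f(t+s_r))'$. In exposure group $g\in\{0,1\}$ the response is

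$$Y=Z_t(\beta_g+b)+e,\qquad \operatorname{Var}(b)=D,\qquad \operatorname{Var}(e)=R,$$

where $b$ and $e$ are uncorrelated and have mean zero. The random polynomial $b$ has degree at most $d\le p$. The matrix $R$ is positive definite and does not depend on $t$. Compound symmetry, damped exponential, and random intercepts and slopes covariances are all of this form with $d\le1$.

A *design* is a distribution $\xi$ of entry ages on a compact interval, the recruitment *window*. Its support points are its *cohorts*. The generalized least squares information per participant is

$$M(\xi)=\int M(t)\,d\xi(t),\qquad M(t)=Z_t'(Z_tDZ_t'+R)^{-1}Z_t. \tag{2.1}$$

Let $p_e$ be the prevalence of exposure and $\xi_g$ the design in group $g$. A constant or a linearly divergent group difference is a model of the form $\beta_g=W_g\theta$, with fixed matrices $W_g$. The information for $\theta$ is then

$$(1-p_e)W_0'M(\xi_0)W_0+p_eW_1'M(\xi_1)W_1. \tag{2.2}$$

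Hence every asymptotic variance, power and sample size depends on the entry ages only through $M(\xi_0)$ and $M(\xi_1)$. We count cohorts per exposure group.

## 3 Number of Cohorts when the Information Matrix is Fixed

### 3.1 General case

Let $\tilde d=\min(d,p-1)$ and

$$K=p+\max_{0\le j\le r}\,j(\tilde d-j), \tag{3.1}$$

where $j$ is an integer. Put $q(t)=\det(Z_tDZ_t'+R)$.

**Theorem 1.** *The function $q(t)$ and the entries of $q(t)M(t)$ are polynomials of degree at most $2K$. For every design there is a design in the same window, with at most $K+1$ cohorts, that has the same information matrix and the same mean age at entry.*

The proof is in Appendix A.1. If $r=0$ or $d\le1$, then $K+1=p+1$. De la Garza's bound therefore survives random intercepts and slopes, together with any serial correlation.

### 3.2 All coefficients random

When $d=p$, formula (3.1) becomes

$$K=kl,\qquad k=\min\{r+1,\lfloor n/2\rfloor\},\qquad l=n-k. \tag{3.2}$$

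**Table 1.** The number of cohorts $K+1$ when $d=p$.

| Degree $p$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $r=0$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| $r=1$ | 2 | 3 | 5 | 7 | 9 | 11 | 13 |
| $r=2$ | 2 | 3 | 5 | 7 | 10 | 13 | 16 |
| $r\ge3$ | 2 | 3 | 5 | 7 | 10 | 13 | 17 |
| Carathéodory bound | 3 | 6 | 10 | 15 | 21 | 28 | 36 |

With enough visits, all $K+1$ cohorts are typically needed.

**Theorem 2.** *Let $d=p$ and $r+1\ge\lfloor n/2\rfloor$, so that $K=\lfloor n^2/4\rfloor$. Fix any schedule and any $R$. For all positive definite $D$ outside a proper algebraic subset, the entries of $q(t)M(t)$ span all polynomials of degree at most $2K$. For such $D$, in any window, no design with at most $K$ cohorts has the same information matrix as a design with more than $K$ cohorts.*

The proof is in Appendix A.7. For these $D$, exactly $2K$ features of the entry age distribution matter, namely $\int t^j q(t)^{-1}d\xi(t)$ for $0\le j\le2K$, subject to total mass one.

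### 3.3 Random intercepts and slopes

Let $p=d=1$ and $r\ge1$, with $D$ positive definite. Write $\sigma_0^2$, $\sigma_1^2$ and $\rho_{01}$ for the variances and the correlation of the random intercept and slope.

Consider the line fitted to one participant by generalized least squares, conditionally on $b$. Let $w_1$ be the variance of its slope. Let $w_0$ be the variance of its level at the time $\bar s$ since entry at which level and slope are uncorrelated. Define

$$\rho_b=\frac{\sigma_1^2}{\sigma_1^2+w_1},\qquad \alpha=w_0+\sigma_0^2(1-\rho_{01}^2),\qquad c^2=\frac{\alpha}{\rho_bw_1}.$$

Here $\rho_b$ is the slope reliability. Let $N$ be the number of participants needed to detect a given difference in slopes, and $N_0$ the number needed when everyone enters at the same age. In this subsection the entry ages may be unbounded.

**Theorem 3.** *If age at entry has variance $V$ within each exposure group, then*

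$$\frac{\rho_b(V+c^2)}{V+\rho_bc^2}\le\frac N{N_0}\le1. \tag{3.3}$$

*For any prescribed group means, two cohorts per group attain the lower bound, and the upper bound can be approached arbitrarily closely.*

The proof is in Appendix A.2. Basagaña and Spiegelman (2022) observed in grid searches that $N_0$ is conservative. Theorem 3 proves this, and shows that means and variances alone cannot justify a smaller sample. In their notation, $V=(1-\rho_{e,t_0}^2)V(t_0)$.

## 4 Optimal Allocation

### 4.1 A single contrast

For a single contrast $a'\theta$, at most $p+1$ cohorts per group are needed, by a standard argument. Suppose that (2.2) is invertible, and let $\lambda$ be its inverse applied to $a$. The curve $t\mapsto M(t)W_g\lambda$ is a connected subset of $\mathbb R^n$. By the Fenchel–Bunt theorem, each point of its convex hull is a mixture of at most $n$ of its points. Replace each $\xi_g$ by such a mixture for the point $M(\xi_g)W_g\lambda$. The new information matrix still maps $\lambda$ to $a$, so the variance remains $a'\lambda$.

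### 4.2 The whole curve

For the whole curve, we consider two kinds of criteria. A *D-optimal* design maximizes $\det M(\xi)$. A *linear criterion* minimizes $\operatorname{tr}\{\Lambda M(\xi)^{-1}\}$, with $\Lambda$ positive definite. By Theorem 1, some optimal design has at most $K+1$ cohorts. Our main result is that this number cannot be lowered.

**Theorem 4.** *Let $d=p$, and fix any schedule and any $R$. The following hold for every sufficiently long window.*

*(a) There are a linear criterion and a nonempty open set of positive definite $D$ for which every optimal design has at least $K+1$ cohorts.*

*(b) If $r+1\ge\lfloor n/2\rfloor$, there is a nonempty open set of positive definite $D$ for which every D-optimal design has at least $K+1=\lfloor n^2/4\rfloor+1$ cohorts.*

The proof is in Appendices A.3–A.6. Part (a) shows that, for every $p$ and $r$, designs with $K$ cohorts cannot in general even dominate all others in the Loewner order.

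The theorem also applies to the exposure effect curve $\beta_1-\beta_0$. When the two curves are unrestricted, its covariance is proportional to $M(\xi_0)^{-1}/(1-p_e)+M(\xi_1)^{-1}/p_e$. A linear criterion separates over the groups. By Minkowski's determinant inequality, the determinant is minimized only if both designs are D-optimal.

## 5 Illustrative Example

Basagaña and Spiegelman (2022) plan a lung function study with $r=6$ and visits three years apart. Their parameters are $R=0.0418I$, $\sigma_0^2=0.2982$, $\sigma_1^2=0.000095$ and $\rho_{01}=-0.32$. These give $\rho_b=0.364$ and $c^2\approx4530$. They report $N_0=1305$, and $N=1260$ for normal entry ages with $V=100$. By (3.3), every distribution with this variance requires between about 1258 and 1305 participants. The normal assumption is thus close to the most favorable one possible.

A cubic curve shows where the extra cohorts in Table 1 come from. Take two visits one unit apart, and suppose that participants differ mainly by random multiples of $f_1(t)=t^3+11t$ and $f_2(t)=t^2+1$. Then

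$$f_1(t)f_2(t+1)-f_1(t+1)f_2(t)=-(t-1)(t-2)(t+2)(t+3).$$

At each of these four zeros, some contrast of the two measurements is free of both random effects. For entry at $t=1$, it is five times the first measurement minus twice the second. Such entry ages are unusually informative.

With $k$ dominant random effects and $k$ visits there can be $k(n-k)$ of these ages. The proof of Theorem 4 makes an optimal design use all of them. The ends of the window then split one of them into two cohorts.

## 6 Conclusions

The number of entry ages that a study may need depends on its random effects as well as on its mean curve. It is at most $p+1$ for a single contrast, and also when only the intercept and slope are random. When all coefficients are random, it increases with the number of repeated measures up to $\lfloor(p+1)^2/4\rfloor+1$. A search for optimal designs can always be limited to $K+1$ cohorts, but in general not to fewer.

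Two cases are not settled here. For $d<p$ we prove only the upper bound. For $r+1<\lfloor n/2\rfloor$, sharpness is proved for a linear criterion but not for D-optimality. Also, the matrices $D$ constructed for Theorem 4 have widely separated eigenvalues, and we have not quantified the efficiency lost by using fewer cohorts.

## References

Akhiezer, N. I. (1965). *The Classical Moment Problem.* Oliver and Boyd.

Basagaña, X. and Spiegelman, D. (2022). The design of observational longitudinal studies. arXiv:2209.12129.

Bell, R. Q. (1953). Convergence: an accelerated longitudinal approach. *Child Dev.* 24, 145–152.

de la Garza, A. (1954). Spacing of information in polynomial regression. *Ann. Math. Statist.* 25, 123–130.

Dette, H. and Melas, V. B. (2011). A note on the de la Garza phenomenon for locally optimal designs. *Ann. Statist.* 39, 1266–1281.

Dette, H. and Schorning, K. (2013). Complete classes of designs for nonlinear regression models and principal representations of moment spaces. *Ann. Statist.* 41, 1260–1267.

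Eremenko, A. and Gabrielov, A. (2002). Degrees of real Wronski maps. *Discrete Comput. Geom.* 28, 331–347.

Galbraith, S., Bowden, J. and Mander, A. (2017). Accelerated longitudinal designs: an overview of modelling, power, costs and handling missing data. *Stat. Methods Med. Res.* 26, 374–398.

Moerbeek, M. (2011). The effects of the number of cohorts, degree of overlap among cohorts, and frequency of observation on power in accelerated longitudinal designs. *Methodology* 7, 11–24.

Ouwens, M. J. N. M., Tan, F. E. S. and Berger, M. P. F. (2002). Maximin D-optimal designs for longitudinal mixed effects models. *Biometrics* 58, 735–741.

Pukelsheim, F. (2006). *Optimal Design of Experiments.* SIAM.

Sottile, F. (1999). The special Schubert calculus is real. *Electron. Res. Announc. Amer. Math. Soc.* 5, 35–39.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

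Tekle, F. B., Tan, F. E. S. and Berger, M. P. F. (2008). D-optimal cohort designs for linear mixed-effects models. *Stat. Med.* 27, 2586–2600.

Yang, M. (2010). On the de la Garza phenomenon. *Ann. Statist.* 38, 2499–2524.

## Appendix

### A.1 Proof of Theorem 1

Write $D=GG'$, where the columns of $G$ lie in $\mathcal P_{d+1}$. For $f\in\mathcal P_n$, let $A=R^{-1/2}Z_t(G,f)$. The matrix determinant lemma gives

$$q(t)\{1+f'M(t)f\}=\det R\cdot\det(I+AA').$$

By the Cauchy–Binet formula, $\det(I+AA')$ is one plus the sum of the squares of all minors of $A$.

Consider a nonzero minor of order $j+1\le r+1$. After column operations, it is formed from polynomials $h_0,\dots,h_j$ of degrees $e_0>\dots>e_j$. At most one of the original columns lies outside $\mathcal P_{d+1}$. Hence $e_0\le p$ and $e_b\le\tilde d-b+1$ for $b\ge1$.

By Taylor's formula, each row of $A$ applies a fixed linear combination of derivatives at $t$. The minor is therefore a linear combination of determinants $\det[h_b^{(m_a)}(t)]$ with distinct orders $m_a\ge0$. Each of these has degree at most

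$$\sum_b e_b-\sum_a m_a\le p+j\tilde d-\frac{j(j-1)}2-\frac{j(j+1)}2=p+j(\tilde d-j)\le K.$$

Taking $f=0$ bounds the degree of $q$. Polarization in $f$ then bounds the degree of $qM$.

Suppose that $\xi$ has more than $K+1$ support points. Gauss quadrature for the measure $d\xi/q$ gives $K+1$ nodes $t_i$ in the window and positive weights $\omega_i$, and is exact for polynomials of degree at most $2K+1$ (Szegő, 1975, Section 3.4). Put mass $\omega_iq(t_i)$ at $t_i$. Exactness for $q$, $tq$ and $qM$ shows that the total mass, the mean and the information matrix are unchanged. ∎

### A.2 Proof of Theorem 3

Take the origin of age at the point where the random intercept and slope are uncorrelated, and let $z=t+\bar s$. Since $M(t)^{-1}=D+(Z_t'R^{-1}Z_t)^{-1}$,

$$M(t)=\frac1{w_1\sigma_1^2(z^2+c^2)}\begin{pmatrix}\sigma_1^2+w_1&w_1z\\ w_1z&\alpha+w_1z^2\end{pmatrix}.$$

The information for the slope in one group is $\min_a\,(a,1)M(\xi)(a,1)'$. Completing the square shows that it equals

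$$\frac{\rho_b+(1-\rho_b)h}{\sigma_1^2},\qquad h=\min_\mu E\frac{(z-\mu)^2}{z^2+c^2}.$$

A single entry age gives $h=0$. The variance of the slope difference is a sum of one term from each group, so it suffices to show that $0\le h\le V/(V+c^2)$, sharply. This is a classical type of bound from the moment problem (Akhiezer, 1965), and we prove it directly.

Let $X=1/(z+\mathrm ic)$, $G=EX$, $m=E|X|^2$ and $\bar z=Ez$. Minimizing over $\mu$ gives $h=1-|G|^2/m$. Consequently,

$$E|X-G|^2=mh,\qquad \operatorname{Im}(1/G)=c/(1-h).$$

Since $E\{(z-\bar z)X\}=1-(\bar z+\mathrm ic)G$, the Cauchy–Schwarz inequality gives

$$Vmh\ge|G|^2\,|1/G-\bar z-\mathrm ic|^2\ge m(1-h)\Big(\frac{ch}{1-h}\Big)^2.$$

Therefore $h\le V/(V+c^2)$.

For $V>0$, the distribution with mean $\bar z$ on the two roots of $z^2-\bar zz-V$ has variance $V$. It has $1/G=\bar z+\mathrm i(c+V/c)$, so it attains this bound. For the other bound, take two-point distributions with mean $\bar z$ and variance $V$ in which one mass tends to zero. Choosing $\mu$ at the other point shows that $h\to0$. ∎

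### A.3 Spaces of polynomials with real Wronskian zeros

In Appendices A.3–A.5, $1\le k\le l$, $n=k+l$ and $K=kl$. Let

$$J(t)f=\big(f(t),f'(t),\dots,f^{(k-1)}(t)/(k-1)!\big)'.$$

Let $\mathcal V\subset\mathcal P_n$ have dimension $k$. Choose a basis of $\mathcal P_n$ whose first $k$ elements span $\mathcal V$, and write $J=(J_1,J_2)$ in this basis. The Wronskian $W=\det J_1$ has degree at most $kl$. Equality holds exactly when $\mathcal V$ has a basis of degrees $l,\dots,n-1$.

At a simple zero $t_i$ of $W$, the matrix $J_1(t_i)$ has rank $k-1$. Its right and left kernels determine, up to scale:

- a polynomial $u_i\in\mathcal V$ with a $k$-fold zero at $t_i$;
- a nonzero functional $v_i$ that vanishes on $\mathcal V$ and is a combination of derivatives of order less than $k$ at $t_i$.

Suppose that $W$ has $K$ simple real zeros. Let $x_i\in\mathbb R^k$ be the coordinate vector of $u_i$, and let $y_i\in\mathbb R^l$ contain the values of $v_i$ on the last $l$ basis elements. Normalize both to unit length. We call the list of pairs $(x_i,y_i)$ a *configuration of type $(k,l)$*.

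By changing the basis, we may apply any invertible matrix to all the $x_i$, and any other to all the $y_i$, and then renormalize. We use two properties:

**(I1)** The $K$ matrices $x_iy_i'$ are linearly independent.

**(I2)** The $K$ pairs $(x_ix_i',\,y_iy_i')$ are linearly independent.

Property (I1) does not depend on the basis. It implies that the $x_i$ span $\mathbb R^k$ and that the $y_i$ span $\mathbb R^l$.

**Lemma 1.** *Let $k\ge2$. There are real polynomials*

$$A_0=1+a_1z+\dots+a_{l-1}z^{l-1}+a_*z^{n-1},\qquad A_j=z^j+b_jz^{n-1}\quad(l\le j\le n-2),$$

*whose Wronskian has $n-1$ simple nonzero real zeros $z_i$. At $z_i$ one can normalize $u_i=A_0+\sum_{j\ge l}\gamma_{ij}A_j$ and $v_i(z^{n-1})=1$. With $\gamma_{ij}=v_i(z^j)$ for $1\le j<l$, the square matrix $\Gamma$ with rows $(1,\gamma_{i1},\dots,\gamma_{i,n-2})$ is invertible.*

*Proof.* The Wronskian of $k$ distinct monomials is a nonzero multiple of a monomial. Put $a_0=\tilde b_0=1$ and $\tilde b_m=b_{n-1-m}$ for $1\le m<k$. By multilinearity, the Wronskian equals $z^{(k-1)(l-1)}w(z)$, where

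$$w(z)=\sum_{j=0}^{l-1}\sum_{m=0}^{k-1}\kappa_{jm}a_j\tilde b_mz^{j+m}+\kappa_*a_*z^{n-1}$$

and all the constants $\kappa$ are nonzero.

Start with all parameters equal to zero. Give sufficiently small nonzero values, in turn, to $a_1,\dots,a_{l-1},\tilde b_1,\dots,\tilde b_{k-1},a_*$. Each step raises the degree of $w$ by one and preserves its existing simple real zeros. The one new zero is large, and must be real. Since $w(0)\ne0$, this gives the $z_i$.

The partial derivatives of $w$ with respect to the $n-1$ parameters have no constant term. At $\tilde b_1=\dots=\tilde b_{k-1}=0$ their degrees are $1,\dots,n-1$. They are therefore independent when these $\tilde b_m$ are small enough. Their values at $z_1,\dots,z_{n-1}$ then form an invertible matrix.

The coefficient of $A_0$ in $u_i$ is nonzero, since otherwise $u_i$ would be divisible by $z^l(z-z_i)^k$, which has degree $n$. If $v_i(z^{n-1})$ were zero, $v_i$ would vanish on all multiples of $z^l$ in $\mathcal P_n$. It also vanishes on the multiples of $(z-z_i)^k$, and these two subspaces span $\mathcal P_n$. Both normalizations are therefore possible.

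By Jacobi's formula, the variation of the Wronskian at $z_i$ is a nonzero constant times $v_i(\delta A_0+\sum_{j\ge l}\gamma_{ij}\,\delta A_j)$. This expression equals $1$ for the parameter $a_*$, and $\gamma_{ij}$ for $a_j$ or $b_j$. The invertible matrix found above is thus $\Gamma$, up to row scaling and the order of the columns. ∎

Set $e_j=n-1-j$ for $1\le j<l$, and $e_j=j$ for $l\le j\le n-2$. Then $k\le e_j\le n-2$.

**Lemma 2.** *Let $k\ge2$, and let $(x_i,y_i)$ be a configuration of type $(k-1,l-1)$. For all large $T$ there is a configuration of type $(k,l)$ which, before normalization, consists of:*

*(i) $(k-1)(l-1)$ old pairs, which converge as $T\to\infty$ to $\big((\alpha_i,x_i),(\beta_i,y_i)\big)$ for some real $\alpha_i,\beta_i$;*

*(ii) $n-1$ new pairs $\big((1,G\omega_i),(1,H\omega_i)\big)$, where $\omega_i\in\mathbb R^{n-2}$ has components $\omega_{ij}=T^{-e_j}(\gamma_{ij}+o(1))$.*

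*The matrices $G$ and $H$ are fixed, and $\omega\mapsto(G\omega,H\omega)$ is invertible. The matrix $G$ uses only the components $j\ge l$, and $H$ only the components $j<l$.*

*Proof.* Let $\mathcal V^-\subset\mathcal P_{n-2}$ give the smaller configuration, with polynomials $u_i^-$ and functionals $v_i^-$. It has a basis of degrees $l-1,\dots,n-3$. Choose monic $F_j$ of degree $j$, for $l\le j\le n-2$, whose derivatives span $\mathcal V^-$. Let $\mathcal V_T$ have the basis

$$A_0(t/T),\qquad F_j(t)+b_jT^{j-n+1}t^{n-1}\quad(l\le j\le n-2).$$

Complete this to a basis of $\mathcal P_n$ with $t^{n-1},t,\dots,t^{l-1}$, in this order.

As $T\to\infty$, the basis of $\mathcal V_T$ tends to $1,F_l,\dots,F_{n-2}$. The Wronskian of this limit is a multiple of that of $\mathcal V^-$, so those simple real zeros persist. At such a zero $t_i$, the limiting polynomial is $\int_{t_i}^tu_i^-$ and the limiting functional is $f\mapsto v_i^-(f')$. Apart from their first coordinates, these are fixed invertible linear images of $x_i$ and $y_i$. A change of basis that undoes the two linear maps gives (i).

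Now put $t=Tz$, and divide the basis element containing $F_j$ by $T^j$. The basis tends to that of Lemma 1, which gives $n-1$ further simple real zeros $T(z_i+o(1))$. Undoing the scaling multiplies the coordinates of $u_i$ by $T^{-j}$, and the ratios $v_i(z^j)/v_i(z^{n-1})$ by $T^{j-n+1}$. After the change of basis just made, this is (ii). In all there are $(k-1)(l-1)+n-1=kl$ zeros. ∎

The new pairs act, in the limit, like one point together with a gradient. Let $\Gamma_T$ have rows $(1,T^{e_1}\omega_{i1},\dots,T^{e_{n-2}}\omega_{i,n-2})$, so that $\Gamma_T\to\Gamma$. For a function $\psi$ that is smooth near $0\in\mathbb R^{n-2}$, define

$$\mathcal L_T\psi=\operatorname{diag}(1,T^{e_1},\dots,T^{e_{n-2}})\,\Gamma_T^{-1}\big(\psi(\omega_1),\dots,\psi(\omega_{n-1})\big)'.$$

This is an invertible recombination of the values $\psi(\omega_i)$. For affine $\psi$ it equals $(\psi(0),\nabla\psi(0))'$. In general,

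$$\mathcal L_T\psi=(\psi(0),\nabla\psi(0))'+O(T^{n-2}r_T), \tag{A.1}$$

where $r_T$ is the largest remainder of the first-order Taylor expansion at the $\omega_i$. We always have $r_T=O(T^{-2k})$, so the error in (A.1) tends to zero when $l\le k+1$.

**Lemma 3.** *For all $1\le k\le l$, some configuration of type $(k,l)$ satisfies (I1). Moreover, (I1) passes to the configuration of Lemma 2 for large $T$.*

*Proof.* For $k=1$, let $\mathcal V$ be spanned by a polynomial with $l$ distinct real zeros. The $v_i$ are the evaluations at these zeros, and are independent.

For the induction step, regard each pair $(x,y)$ as the functional $C\mapsto x'Cy$ on $k\times l$ matrices. For $\psi(\omega)=(1,G\omega)'C(1,H\omega)$ we have $r_T=O(T^{-l-k})$, so the error in (A.1) tends to zero. The recombined new functionals thus converge to a basis of the functionals that involve only the first row and column of $C$. Modulo these, the limits of the old functionals are independent, by (I1) for the smaller configuration. Independence persists for large $T$. ∎

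### A.4 Balanced configurations

Given a configuration and weights $m_i>0$, put

$$S=I-\sum_im_ix_ix_i',\qquad U=\sum_im_iy_iy_i',\qquad \psi(x,y)=\frac{y'U^{-1}y}{y'y}-\frac{x'S^{-1}x}{x'x}.$$

We call the weighted configuration *balanced at level $\nu$* if (I1) and (I2) hold, $S$ and $U$ are positive definite, and $\psi(x_i,y_i)=\nu$ for all $i$.

**Lemma 4.** *Let $l\in\{k,k+1\}$, and let $\mathcal N$ be a compact interval. There is a space $\mathcal V$ which, with a basis and weights depending continuously on $\nu\in\mathcal N$, gives a configuration balanced at level $\nu$.*

*Proof.* For $k=1$, choose the basis so that the $y_i$ are orthonormal. Take $m_i=\mu/l$, where $\mu\in(0,1)$ solves $l/\mu-1/(1-\mu)=\nu$.

For the induction step we twice use the following form of the implicit function theorem. Suppose that a system of equations has a solution that is continuous in $\nu\in\mathcal N$ and has invertible Jacobian. Then so does every sufficiently small perturbation of the system, provided that the perturbation is continuous in $\nu$ and uniformly small in $C^1$ with respect to the unknowns.

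Apply Lemma 2 to the space given by the induction hypothesis. After a change of basis, its conclusions hold uniformly in $\nu$, with $(x_i,y_i)$ balanced at level $\nu$ and with $\alpha_i,\beta_i,G,H$ continuous in $\nu$. Number the coordinates from $0$. Apply the further changes of basis

$$(x_0,x)\mapsto\big(\eta(x_0+g'x),\,x\big),\qquad (y_0,y)\mapsto\big(\eta(y_0+h'y),\,y\big).$$

Give weights $m_i$ to the old pairs, and weight $\mu/(n-1)$ to each new pair. The unknowns are $m$, $\mu$, $g\in\mathbb R^{k-1}$ and $h\in\mathbb R^{l-1}$.

*Step 1: the limit $T=\infty$.* The normalized new pairs merge into the pair $(\mathbf e_0,\mathbf e_0)$ of first coordinate vectors, with weight $\mu$. Let $S_{0\cdot}$ and $U_{0\cdot}$ denote the off-diagonal parts of the first rows. Consider the system

$$\psi=\nu\ \text{at the old pairs},\qquad \psi(\mathbf e_0,\mathbf e_0)=\nu,\qquad S_{0\cdot}/\eta=0,\qquad U_{0\cdot}/\eta=0. \tag{A.2}$$

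It extends smoothly to $\eta=0$, where it has three parts.

- The first part is the balance system for the smaller configuration. Its Jacobian in $m$ is the Hessian of $\log\det S+\log\det U$ for that configuration, which is negative definite by (I2).
- The second part is $1/\mu-1/(1-\mu)=\nu$. It has a unique root in $(0,1)$, with nonzero derivative.
- The third part is $\sum m_i(\alpha_i+g'x_i)x_i=0$ and $\sum m_i(\beta_i+h'y_i)y_i=0$. These are linear equations in $g$ and $h$ with positive definite matrices.

The Jacobian is block triangular and invertible. Hence (A.2) has a continuous solution with invertible Jacobian for all small $\eta>0$.

On pairs $(Q,P)$ of symmetric matrices, consider the functionals $x'Qx+y'Py$ at the normalized old pairs, together with

$$Q_{00}+P_{00},\qquad Q_{0j}\ \ (1\le j<k),\qquad P_{0j}\ \ (1\le j<l). \tag{A.3}$$

At $\eta=0$ they are independent, by (I2) for the smaller configuration. Fix $\eta>0$ so small that they remain independent for all $\nu\in\mathcal N$.

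*Step 2: finite $T$.* Substitute the expression for the new pairs into $\psi$, so that it becomes a smooth function of $\omega$. Its derivative at $0$ is

$$\omega\mapsto\frac2\eta\big\{(U^{-1})_{0\cdot}H\omega-(S^{-1})_{0\cdot}G\omega\big\}.$$

By block inversion, this gradient is an invertible matrix times $(S_{0\cdot},U_{0\cdot})'$, and the matrix is smooth in the unknowns. We may therefore replace the last two equations of (A.2) by $\nabla\psi(0)=0$, keeping the solution and the invertibility of its Jacobian.

For finite $T$, the balance equations at the new pairs are equivalent to $\mathcal L_T(\psi-\nu)=0$. Apply (A.1) to $\psi$ and to its derivatives with respect to the unknowns. Since $l\le k+1$, the full balance system converges uniformly in $C^1$ to the modified system (A.2). It thus has a continuous solution for large $T$. The weights remain positive, and $S$ and $U$ remain positive definite.

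Finally, apply (A.1) to $x'Qx/x'x+y'Py/y'y$. The recombined functionals of the new pairs converge to a basis for the span of (A.3). By the choice of $\eta$, (I2) holds for large $T$. Property (I1) follows from Lemma 3. ∎

### A.5 Limiting form of the information matrices

For a configuration of type $(k,l)$, define the $n\times n$ matrices

$$\Pi_0=\begin{pmatrix}I_k&0\\0&0\end{pmatrix},\qquad E_i=\begin{pmatrix}-x_ix_i'&0\\0&y_iy_i'\end{pmatrix},\qquad O_i=\begin{pmatrix}0&x_iy_i'\\y_ix_i'&0\end{pmatrix},$$

$$\Pi_i(\phi)=\Pi_0+\sin^2\!\phi\;E_i+\sin\phi\cos\phi\;O_i,\qquad0\le\phi\le\pi.$$

The matrix $\Pi_i(\phi)$ is the orthogonal projection onto the row space of

$$\big(I_k-(1-\cos\phi)x_ix_i',\ \ \sin\phi\;x_iy_i'\big), \tag{A.4}$$

whose rows are orthonormal. As $\phi$ varies, it traces a circle through $\Pi_0$. Let $\mathcal B$ be the union of the $K$ circles. For $0<\phi_1<\phi_2<\pi$, obtain $\mathcal B(\phi_1,\phi_2)$ by deleting the open arc $\phi_1<\phi<\phi_2$ from the first circle.

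**Lemma 5.** *Let $k\le r+1$ and $\delta>0$. For every sufficiently long window there is an invertible $C$ such that, with $D=CC'$, the set $\{C'M(t)C:t\text{ in the window}\}$ is within Hausdorff distance $\delta$ of $\mathcal B(\phi_1,\phi_2)$.*

*Proof. Step 1: $k$ dominant random effects.* Let the columns of $C_0$ be the basis of the configuration, with the last $l$ multiplied by $\varepsilon$. Let $\Pi^\varepsilon(t)$ be the projection onto the row space of $J(t)C_0=(J_1,\varepsilon J_2)$.

By Cramer's rule, the entries of $X=J_1^{-1}J_2$ are polynomials of degree at most $K$ divided by $W$. The residue at $t_i$ is $\operatorname{adj}J_1(t_i)\,J_2(t_i)/W'(t_i)$. Thus

$$X(t)=X_\infty+\sum_i\frac{\rho_i\,x_iy_i'}{t-t_i},\qquad\rho_i\ne0.$$

Given $t$ other than a zero of $W$, let $t_i$ be a nearest zero and write $t=t_i+\varepsilon\rho_i\cot\phi$. Then $\varepsilon X=\tan\phi\;x_iy_i'+O(\varepsilon)$, uniformly in $t$.

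Multiply $(I,\varepsilon X)$ on the left by $I-(1-\cos\phi)x_ix_i'$, which is invertible and has norm at most one. The result is (A.4) plus $O(\varepsilon)$. Hence $\Pi^\varepsilon(t)=\Pi_i(\phi)+O(\varepsilon)$ uniformly. By continuity this extends to $t=t_i$ and to $t=\infty$.

Delete the interval $\{t_1+\varepsilon\rho_1\cot\phi:\phi_1<\phi<\phi_2\}$ from $\mathbb R\cup\{\infty\}$. On the remaining closed arc, the set of projections converges to $\mathcal B(\phi_1,\phi_2)$ as $\varepsilon\to0$. Fix $\varepsilon$ so that the distance is less than $\delta/2$.

*Step 2: moving the arc.* The kernel of $J(t)$ consists of the polynomials with a $k$-fold zero at $t$. Its limit at $t=\infty$ is $\mathcal P_l$.

Choose a real Möbius map $t=(a_1z+a_2)/(a_3z+a_4)$ from $[0,1]$ onto the arc. The invertible linear map $f\mapsto(a_3z+a_4)^{n-1}f(t)$ of $\mathcal P_n$ sends the kernel at $t$ to the kernel at the corresponding $z$. Compose it with $C_0$ to obtain $C_1$. The projections onto the row spaces of $J(z)C_1$, for $0\le z\le1$, are then exactly those of Step 1.

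*Step 3: the actual visits and errors.* Let the window be $[a,a+1/h]$, and write polynomials in the variable $z=h(t-a)$. In these coordinates take $C=h^{1/2-k}C_1$.

Let $\Delta$ be the invertible matrix whose row $j$ forms the divided difference at $s_0,\dots,s_j$, for $0\le j\le r$. Row $j$ of $\Delta Z_t$ maps a polynomial $F(z)$ to $h^j\{F^{(j)}(z)/j!+O(h)\}$. Obtain $\Delta_h$ by multiplying row $j$ of $\Delta$ by $h^{k-1/2-j}$ for each $j<k$. As $h\to0$, uniformly for $z\in[0,1]$,

$$A:=\Delta_hZ_tC\to\begin{pmatrix}J(z)C_1\\0\end{pmatrix},\qquad \Delta_hR\Delta_h'\to\begin{pmatrix}0&0\\0&R_*\end{pmatrix}.$$

Here $R_*$ is a principal submatrix of $\Delta R\Delta'$, so it is positive definite. It is absent if $k=r+1$. It follows that

$$C'M(t)C=A'(AA'+\Delta_hR\Delta_h')^{-1}A$$

converges uniformly to the projection onto the row space of $J(z)C_1$. ∎

### A.6 Proof of Theorem 4

Take $k$ and $l$ as in (3.2). Both criteria can be written as the maximization of a continuous function on positive semidefinite matrices. The functions are $\det M$ and $1/\operatorname{tr}(\Lambda M^{-1})$, with the latter set to zero at singular $M$. The substitution $M\mapsto C'MC$ preserves D-optimality, and changes one linear criterion into another.

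For a compact set of matrices, consider the maximum of the criterion over its convex hull, and the maximum over mixtures of at most $K$ of its elements. Both maxima are continuous in the Hausdorff metric. A strict gap between them therefore survives the approximation in Lemma 5, and also small changes in $D$. It remains to produce such a gap for a set $\mathcal B(\phi_1,\phi_2)$.

*Part (a).* Take a configuration satisfying (I1), and the set $\mathcal B(\pi/8,3\pi/8)$. On each circle $i\ge2$, the maximum $c_i$ of $\sin\phi\cos\phi$ is attained only at $\pi/4$. On what remains of the first circle, the maximum $c_1>0$ is attained exactly at $\pi/8$ and $3\pi/8$. Let $M_0$ be the average of these $K+1$ matrices.

By (A.4), a vector in the kernel of $\Pi_i(\phi)$ has the form $(ax_i,y)$ with $a\cos\phi+y_i'y\sin\phi=0$. For a vector in the kernel of $M_0$, the two points on the first circle force $a=0$. Then $y_i'y=0$ for every $i$, so $y=0$. Thus $M_0$ is positive definite.

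Take $\Lambda=M_0^2$. Every $M$ in the convex hull has trace $k$, so the Cauchy–Schwarz inequality gives

$$\operatorname{tr}(M_0^2M^{-1})\ge(\operatorname{tr}M_0)^2/\operatorname{tr}M=k,$$

with equality only at $M=M_0$. Hence $M_0$ is the unique optimal matrix.

By (I1), some linear functional vanishes on block diagonal matrices and equals $1/c_i$ on $O_i$. On $\mathcal B(\pi/8,3\pi/8)$ it is at most one, with equality exactly at the $K+1$ chosen matrices. Any mixture equal to $M_0$ therefore uses only these.

By (I1) again, the off-diagonal block determines the total weight on each circle. The two matrices on the first circle are distinct, so their separate weights are determined too. All $K+1$ matrices are therefore needed.

*Part (b).* Here $l\in\{k,k+1\}$. Apply Lemma 4 with $\mathcal N=[0,l]$. Summing the balance equations with weights $m_i$ gives

$$\nu\sum_im_i=l-\operatorname{tr}\{S^{-1}(I-S)\}<l.$$

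Thus $\sum m_i<1$ at $\nu=l$. If $\sum m_i\le1$ at $\nu=0$, take $\nu=0$. Otherwise, by continuity, take $\nu>0$ with $\sum m_i=1$. In both cases $\sum m_i\le1$ and $\nu\sum m_i=\nu$.

Since $\Pi_i(\pi/2)=\Pi_0+E_i$, the matrix

$$M_*=\Pi_0+\sum_im_iE_i=\operatorname{diag}(S,U)$$

lies in the convex hull of $\mathcal B$. For every $i$ and $\phi$,

$$\operatorname{tr}\{M_*^{-1}\Pi_i(\phi)\}=\operatorname{tr}S^{-1}+\nu\sin^2\phi\le\operatorname{tr}S^{-1}+\nu\sum_jm_j=\operatorname{tr}(M_*^{-1}M_*).$$

By strict concavity of $\log\det$, the matrix $M_*$ is the unique maximizer of the determinant over that convex hull.

For small $\delta>0$, let $M_\delta$ be the unique maximizer over the convex hull of $\mathcal B(\pi/2-\delta,\pi/2+\delta)$. By compactness, $M_\delta\to M_*$ as $\delta\to0$. Conjugation by $\operatorname{diag}(I_k,-I_l)$ replaces $\phi$ by $\pi-\phi$, so it preserves the set and the determinant. By uniqueness, $M_\delta$ is block diagonal.

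The $2K+1$ matrices $\Pi_0$, $E_i$ and $O_i$ are linearly independent. This follows from (I1), (I2) and the fact that only $\Pi_0$ has nonzero trace. For small $\delta$, the expansion of $M_\delta$ in these matrices thus has a positive coefficient on every $E_i$ and a zero coefficient on every $O_i$.

Any mixture equal to $M_\delta$ must consequently use a point other than $\Pi_0$ on each circle. On the first circle every such point has $\sin\phi\cos\phi\ne0$. At least two are needed there to make the coefficient of $O_1$ vanish. The mixture therefore has at least $K+1$ points. ∎

### A.7 Proof of Theorem 2

For a configuration from Lemma 4, the set $\mathcal B(\phi_1,\phi_2)$ spans the $2K+1$ independent matrices $\Pi_0$, $E_i$ and $O_i$. By Lemma 5, there is a positive definite $D$ for which the matrices $M(t)$ span a space of dimension at least $2K+1$. Equivalently, the entries of $q(t)M(t)$ span a space of polynomials of at least this dimension. By Theorem 1, that space is $\mathcal P_{2K+1}$.

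The coefficients of these entries are polynomials in $D$. Some minor of order $2K+1$ of their coefficient matrix is therefore a nonzero polynomial in $D$. The spanning property holds wherever this minor does not vanish.

For such $D$, suppose that $M(\xi)=M(\tilde\xi)$, where $\tilde\xi$ is supported on $\{t_1,\dots,t_K\}$. The function $\prod_i(t-t_i)^2/q(t)$ is a linear combination of entries of $M(t)$. Its integral under $\xi$ thus equals its integral under $\tilde\xi$, which is zero. Hence $\xi$ is also supported on $\{t_1,\dots,t_K\}$. ∎
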